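\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[A Short Proof for the Modified MME]{Modified Method of Moments for the Generalized\\ Laplace Distribution: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fischer, Gaunt and Sarantsev estimate the parameters of a symmetric variance-gamma (generalized Laplace) distribution from the sample mean, mean absolute deviation and variance. Their main theorem says that these estimators are consistent and asymptotically normal. In this note, we give a short self-contained proof, valid for all parameter values. The moment equations are inverted using only the recurrence $\Gamma(x+1)=x\Gamma(x)$ and the Cauchy--Schwarz inequality, and the effect of centering at the sample mean is written as the integral of a monotone function. We also compute the limiting covariance matrix, and treat the classic method of moments by the same argument.

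\vspace{3mm}

\noindent{\bf Keywords:} Variance-gamma distribution; mean absolute deviation; asymptotic normality
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Symmetric variance-gamma (generalized Laplace) distributions}
Fix a shape $a>0$, a scale $b>0$ and a location $m\in\mathbb R$. The {\it symmetric variance-gamma} (SVG) distribution is the law of
\begin{equation}\label{eq:rep}
X=m+Y,\qquad Y=\sqrt{bG}\,Z,
\end{equation}
where $G\sim\Gamma(a,1)$ and $Z\sim\mathcal N(0,1)$ are independent. Madan and Seneta \cite{MS} proposed it as a model for share returns; see \cite{Review,Book} for its theory and applications. By \eqref{eq:rep}, the variable $Y$ is symmetric, has no atoms, and has finite absolute moments
\begin{equation}\label{eq:moments}
\E|Y|^p=b^{p/2}\,\frac{\Gamma(a+p/2)}{\Gamma(a)}\,\E|Z|^p,\qquad p>0.
\end{equation}
We need nothing else about this distribution. In particular, we never use its density, which is unbounded when $a\le1/2$.

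\subsection{Method of moments estimation}
The classic method of moments estimator (MME) recovers $a$ and $b$ from the central moments of orders two and four. Fischer, Gaunt and Sarantsev \cite{FGS} proposed a {\it modified} MME, based on the absolute central moments of orders one and two, which is markedly more accurate in their simulations. Their main theorem \cite[Theorem 8]{FGS} states that the resulting estimator of $(m,a,b)$ is consistent and asymptotically normal. Its limiting covariance matrix is $\diag(ab,\Sigma)$, where $\Sigma$ is the limiting covariance matrix for $(a,b)$ when $m$ is known \cite[Theorem 6]{FGS}.

\subsection{Existing proofs}
Two obstacles stand between this theorem and a routine use of the delta method.

The first is {\it inversion}: a ratio of gamma functions must be shown to have a smooth inverse on the right interval. The argument in \cite{FGS} goes through bounds for the digamma function (see Remark~\ref{rmk:gap}). The shortest argument known to us combines strict concavity of the digamma function with Stirling's formula. It is given by Bibinger, Gr\"uber and Jirak \cite[Section 3]{BGJ}, who use the same moment ratio for data with a known center; see also Mohammed \cite[proof of Proposition 3.7]{Mohammed}.

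The second is {\it centering}: the sample mean sits inside an absolute value, which is not differentiable. Here \cite{FGS} appeals to an expansion of Babu and Rao \cite{BR}. The textbook treatment uses empirical process theory; see \cite{Pollard} and \cite[Example 19.25]{vdV}. Segers \cite[Lemma 2.1]{Segers} gave an elementary proof, for general ergodic sequences. He splits the sample according to whether an observation lies between the true and sample means, expands case by case, and bounds a remainder by counting observations. Br\"autigam and Kratz \cite[Proposition 9]{BK} treat absolute moments of integer order $p$, separating the cases $p=1$, $p$ even, and $p>1$ odd.

\subsection{Our contributions}
We remove each obstacle in a few lines, and then prove Theorems 6 and 8 of \cite{FGS} together, from one application of the central limit theorem. For inversion, we need neither the digamma function nor Stirling's formula. For centering, we need no empirical process theory, no splitting of the sample and no remainder term, and one argument covers every order $p\ge1$. We also give $\Sigma$ in closed form, which \cite{FGS} does not.

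What we offer is a simpler proof; the two lemmas behind it are essentially known, and their ingredients are classical. Lemma~\ref{lem:invert} is proved by the argument that gives Wallis's product, with the squeeze used by Wendel \cite{Wendel}; see \cite{Qi} for the history. For $p=1$, Lemma~\ref{lem:center} is a special case of Segers's lemma, and the integral in its proof is a form of Knight's identity \cite{Knight}. Comparing a monotone function with its values at two fixed points is a standard device for convex criteria, in the spirit of \cite{HP}. Segers applies it to his remainder term. The saving comes from applying it to the whole difference.

\subsection{Organization of this article}
In Section~\ref{sec:modified}, we define the modified MME and state the two lemmas, the main theorem and the formula for $\Sigma$. Section~\ref{sec:classic} deals with the classic MME, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{appendix}, whose first three items form the complete proof of the main theorem.

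\section{Modified Method of Moments}\label{sec:modified}

\subsection{Main idea}
Since $\E|Z|=\sqrt{2/\pi}$, formula \eqref{eq:moments} gives
\begin{equation}\label{eq:AV}
A:=\E|Y|=\sqrt{\frac{2b}{\pi}}\,\frac{\Gamma(a+1/2)}{\Gamma(a)},\qquad V:=\E[Y^2]=ab.
\end{equation}
The scale cancels from the ratio
\[
\frac{2V}{\pi A^2}=R(a),\qquad\mbox{where}\quad R(x):=\frac{x\,\Gamma(x)^2}{\Gamma(x+1/2)^2}.
\]

\begin{lemma}\label{lem:invert}
The function $R$ is a smooth bijection from $(0,\infty)$ to $(1,\infty)$, and $R'<0$ everywhere.
\end{lemma}

Hence $R^{-1}$ is smooth. So is the map
\begin{equation}\label{eq:Psi}
\Psi(u,v):=\Big(\alpha,\frac v\alpha\Big),\qquad \alpha=R^{-1}\Big(\frac{2v}{\pi u^2}\Big),
\end{equation}
on the open set $\mathcal O:=\{(u,v)\mid u>0,\ 2v>\pi u^2\}$. This set contains $(A,V)$, and $\Psi(A,V)=(a,b)$. Outside $\mathcal O$, we give $\Psi$ an arbitrary fixed value.

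\begin{rmk}\label{rmk:gap}
In \cite{FGS}, the same equation is written in terms of $L=\frac12\ln(\pi R/2)$, so Lemma~\ref{lem:invert} is equivalent to \cite[Lemma 5]{FGS}. The proof in the arXiv version bounds $L'(x)$ above by $\ln\frac{x}{x+1/2}+\frac1{x+1/2}$ and asserts that this is negative. At $x=1/2$, however, it equals $1-\ln2>0$. Our proof also repairs this step.
\end{rmk}

\subsection{Centered and general cases}
Let $X_1,X_2,\ldots$ be independent copies of $X$, and put $Y_i=X_i-m$. Write $\overline X$ and $\overline Y$ for the means of the first $N$ terms. For $p\ge1$, define
\[
\hat M_p:=\frac1N\sum_{i=1}^N|X_i-\overline X|^p,\qquad \hat M_p':=\frac1N\sum_{i=1}^N|X_i-m|^p .
\]
The modified MME of $(a,b)$, for unknown and known $m$ respectively, is
\[
(\hat a,\hat b):=\Psi(\hat M_1,\hat M_2),\qquad (\hat a',\hat b'):=\Psi(\hat M_1',\hat M_2').
\]
The next lemma shows that the two cases agree to first order.

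\begin{lemma}\label{lem:center}
For each $p\ge1$, we have $\hat M_p-\hat M_p'=o(|\overline Y|)$ almost surely as $N\to\infty$.
\end{lemma}

Let $C$ be the covariance matrix of $(|Y|,Y^2)$, let $J$ be the Jacobi matrix of $\Psi$ at $(A,V)$, and put $\Sigma:=JCJ^T$. We can now state the main theorem.

\begin{thm}\label{thm:main}
Let $a,b>0$ and $m\in\mathbb R$. Almost surely, $(\hat M_1,\hat M_2)$ and $(\hat M_1',\hat M_2')$ lie in $\mathcal O$ for all large $N$, and
\[
(\overline X,\hat a,\hat b)\to(m,a,b),\qquad(\hat a',\hat b')\to(a,b).
\]
Moreover,
\begin{align*}
\sqrt N\,\big[(\overline X,\hat a,\hat b)-(m,a,b)\big]&\to_d\mathcal N_3\big(0,\diag(ab,\Sigma)\big),\\
\sqrt N\,\big[(\hat a',\hat b')-(a,b)\big]&\to_d\mathcal N_2(0,\Sigma).
\end{align*}
\end{thm}

\subsection{Limiting covariance matrix}
The following formula is a supplement, and is not used to prove Theorem~\ref{thm:main}.

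\begin{prop}\label{prop:cov}
Put $\lambda:=-R'(a)/(2R(a))>0$. Then
\begin{equation}\label{eq:Sigma}
\Sigma=\begin{bmatrix}
s & -\dfrac ba\,(s+\kappa)\\[3mm]
-\dfrac ba\,(s+\kappa) & \dfrac{b^2}{a^2}\,(s+2\kappa+2a^2+3a)
\end{bmatrix},
\end{equation}
where
\[
s=\frac1{\lambda^2}\Big(\frac\pi2R(a)-\frac32-\frac1{4a}\Big),\qquad \kappa=\frac1{2\lambda}.
\]
\end{prop}

\begin{exm}
For $a=b=1$, we have $R(1)=4/\pi$ and $\lambda=3/2-2\ln2$, so that
\[
\Sigma\approx\begin{bmatrix}19.34&-23.73\\-23.73&33.13\end{bmatrix}.
\]
The variances $38.67$ and $44.67$ in \cite[Example 2]{FGS} are larger because they are computed from the raw second moments of $(|Y|,Y^2)$ in place of $C$. The simulations in \cite[Table 4]{FGS} are close to our values: for $N=1000$, the mean squared errors multiplied by $N$ are $21.7$ and $34$.
\end{exm}

\section{Classic Method of Moments}\label{sec:classic}

By \eqref{eq:moments}, $K:=\E[Y^4]=3a(a+1)b^2$. Therefore $(a,b)=\Phi(V,K)$, where
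\[
\Phi(v,k):=\Big(\alpha,\frac v\alpha\Big),\qquad\alpha=\frac{3v^2}{k-3v^2},
\]
is smooth on the open set $\{(v,k)\mid v>0,\ k>3v^2\}$. The classic MME is $\Phi(\hat M_2,\hat M_4)$, or $\Phi(\hat M_2',\hat M_4')$ if $m$ is known. As Lemma~\ref{lem:center} covers $p=4$, the results of \cite[Theorems 1, 3 and 4]{FGS} need no new argument.

\begin{thm}\label{thm:classic}
The almost sure limits and the normal limits in Theorem~\ref{thm:main} also hold for the classic MME, with $\Sigma$ given by \eqref{eq:Sigma} for
\[
s=\frac23\,a(a+1)(2a+7)(2a+9),\qquad\kappa=4a(a+1).
\]
\end{thm}

\begin{rmk}
This matrix agrees with the one in \cite[Theorem 3]{FGS}, except that the factors $b^2$ and $b^4$ printed there should be $b$ and $b^2$, as scaling requires.
\end{rmk}

\section{Conclusion and Further Research}\label{sec:conclusion}

The limit theory of the modified MME rests on two monotonicity facts: the factors of Wallis's product decrease, and the slope of $t\mapsto\sum_i|Y_i-t|^p$ does not decrease. Neither requires a condition on the density, so all shapes $a>0$ are handled at once.

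The asymmetric variance-gamma family, raised as a question in \cite{FGS}, is not treated here. Centering is not the difficulty: without symmetry, the proof of Lemma~\ref{lem:center} gives $\hat M_p-\hat M_p'=S(0)\overline Y+o(|\overline Y|)$, where $Y=X-\E X$ and $S$ is defined in that proof. What is missing is an analogue of Lemma~\ref{lem:invert} for three parameters.

\appendix

\section{Proofs}\label{appendix}

We use the strong law of large numbers, the central limit theorem, Slutsky's theorem, and the delta method \cite[Theorem 3.1]{vdV}: if $\sqrt N(T_N-\tau)\to_d\mathcal N(0,B)$ and $\phi$ is differentiable at $\tau$ with Jacobi matrix $D$, then $\sqrt N(\phi(T_N)-\phi(\tau))\to_d\mathcal N(0,DBD^T)$.

\vspace{3mm}

\noindent{\emph{Proof of Lemma~\ref{lem:invert}.}}
The function $R$ is smooth because $\Gamma$ is smooth and positive. For $G\sim\Gamma(x,1)$, the Cauchy--Schwarz inequality gives $R(x)=\E[G]/(\E\sqrt G)^2\ge1$. The recurrence $\Gamma(x+1)=x\Gamma(x)$ gives
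\[
R(x)\,R(x+1/2)=1+\frac1{2x}.
\]
Thus $1\le R(x)\le1+1/(2x)$, and $R(\infty)=1$. Divide the displayed identity by the same identity at $x+1/2$:
\[
R(x)=q(x)\,R(x+1),\qquad q(x):=1+\frac1{4x(x+1)}.
\]
Iterating, $R(x)=\prod_{k\ge0}q(x+k)$. Each factor decreases, so $R'\le0$, and then
\[
R'(x)=q'(x)R(x+1)+q(x)R'(x+1)\le q'(x)R(x+1)<0.
\]
Finally, $R\ge q$ gives $R(0+)=\infty$. \hfill$\Box$

\vspace{3mm}

\noindent{\emph{Proof of Lemma~\ref{lem:center}.}}
Since $X_i-\overline X=Y_i-\overline Y$, the fundamental theorem of calculus gives
\[
\hat M_p-\hat M_p'=\int_0^{\overline Y}S_N(t)\,\mathrm dt,\qquad S_N(t):=\frac pN\sum_{i=1}^N\sgn(t-Y_i)\,|t-Y_i|^{p-1},
\]
and $S_N$ is nondecreasing. Fix $\delta>0$. Almost surely, $|\overline Y|\le\delta$ for all large $N$, and then
\[
|\hat M_p-\hat M_p'|\le|\overline Y|\,\max\big(|S_N(-\delta)|,|S_N(\delta)|\big).
\]
The function $S(t):=\E[S_1(t)]$ is odd, by symmetry of $Y$. By the strong law, the maximum therefore tends to $|S(\delta)|$ almost surely. As $\mathbb P(Y=0)=0$, dominated convergence gives $S(\delta)\to S(0)=0$ as $\delta\to0$. It remains to take $\delta=1,1/2,1/3,\ldots$ \hfill$\Box$

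\vspace{3mm}

\noindent{\emph{Proof of Theorem~\ref{thm:main}.}}
The vector $T_N':=(\overline X,\hat M_1',\hat M_2')$ is an average of $N$ independent copies of $(m+Y,|Y|,Y^2)$. The latter has mean $\tau:=(m,A,V)$ and covariance matrix $\diag(ab,C)$, because $\E[Y]=\E[Y|Y|]=\E[Y^3]=0$. Hence
\begin{equation}\label{eq:clt}
T_N'\to\tau\quad\mbox{almost surely},\qquad\sqrt N(T_N'-\tau)\to_d\mathcal N_3\big(0,\diag(ab,C)\big).
\end{equation}
By Lemma~\ref{lem:center}, $T_N:=(\overline X,\hat M_1,\hat M_2)$ satisfies $T_N-T_N'=o(|\overline Y|)$ almost surely. Since $\overline Y\to0$ almost surely and $\sqrt N\,\overline Y$ is bounded in probability, \eqref{eq:clt} holds for $T_N$ too.

By Lemma~\ref{lem:invert}, the map $(w,u,v)\mapsto(w,\Psi(u,v))$ is smooth on the open neighborhood $\mathbb R\times\mathcal O$ of $\tau$. At $\tau$, its value is $(m,a,b)$ and its Jacobi matrix is $\diag(1,J)$. Apply it to $T_N$ and to $T_N'$. Continuity gives the almost sure statements, and the delta method gives normal limits with covariance matrix $\diag(ab,JCJ^T)$. \hfill$\Box$

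\vspace{3mm}

\noindent{\emph{Proof of Proposition~\ref{prop:cov}.}}
Logarithmic differentiation of \eqref{eq:Psi} at $(A,V)$ gives
\[
\mathrm d\alpha=\frac1\lambda\Big(\frac{\mathrm du}A-\frac{\mathrm dv}{2V}\Big),\qquad
\mathrm d\Big(\frac v\alpha\Big)=b\Big(\frac{\mathrm dv}V-\frac{\mathrm d\alpha}a\Big).
\]
Put $U=|Y|/A$, $W=Y^2/V$ and $\eta=(U-W/2)/\lambda$. Then $\Sigma$ is the covariance matrix of $(\eta,\,b(W-\eta/a))$. From \eqref{eq:moments}, with $\E|Z|^3=2\E|Z|$ and $\E[Z^4]=3$,
\[
\Var(U)=\frac\pi2R(a)-1,\qquad\Cov(U,W)=1+\frac1a,\qquad\Var(W)=2+\frac3a.
\]
Therefore $\Var(\eta)=s$ and $\Cov(\eta,W)=-\kappa/a$, and \eqref{eq:Sigma} follows. \hfill$\Box$

\vspace{3mm}

\noindent{\emph{Proof of Theorem~\ref{thm:classic}.}}
Repeat the proof of Theorem~\ref{thm:main} with $(Y^2,Y^4)$ and $\Phi$ in place of $(|Y|,Y^2)$ and $\Psi$. Differentiating $\Phi$ at $(V,K)$ shows that $\Sigma$ is again the covariance matrix of $(\eta,\,b(W-\eta/a))$, now with $\eta=2(a+1)Q-Q^2/3$, where $Q:=Y^2/b=aW$. From \eqref{eq:moments},
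\begin{gather*}
\Var(Q)=a(2a+3),\qquad\Cov(Q,Q^2)=6a(a+1)(2a+5),\\
\Var(Q^2)=6a(a+1)(16a^2+86a+105).
\end{gather*}
These give $\Var(\eta)=\frac23a(a+1)(4a^2+32a+63)=s$ and $\Cov(\eta,W)=-4(a+1)=-\kappa/a$, so \eqref{eq:Sigma} follows as before. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BR} G. J. Babu and C. R. Rao. Expansions for statistics involving the mean absolute deviations. {\it Ann. Inst. Statist. Math.} 44 (1992), 387--403.

\bibitem{BGJ} M. Bibinger, A. Gr\"uber and M. Jirak. Asset-specific limit order microstructure noise: Parameter estimation and empirical evidence. arXiv:2608.05838, 2026.

\bibitem{BK} M. Br\"autigam and M. Kratz. On the dependence between functions of quantile and dispersion estimators. arXiv:1904.11871, 2019.

\bibitem{FGS} A. Fischer, R. E. Gaunt and A. Sarantsev. Modified method of moments for generalized Laplace distribution. arXiv:2203.10775, 2022.

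\bibitem{Review} A. Fischer, R. E. Gaunt and A. Sarantsev. The variance-gamma distribution: A review. {\it Statist. Sci.} 40 (2025), 235--258.

\bibitem{HP} N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993. arXiv:1107.3806.

\bibitem{Knight} K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. {\it Ann. Statist.} 26 (1998), 755--770.

\bibitem{Book} S. Kotz, T. J. Kozubowski and K. Podg\'orski. {\it The Laplace Distribution and Generalizations.} Birkh\"auser, 2001.

\bibitem{MS} D. B. Madan and E. Seneta. The variance gamma (V.G.) model for share market returns. {\it J. Business} 63 (1990), 511--524.

\bibitem{Mohammed} N. Mohammed. When is the Gini loading more prudent? Tail structure and the ordering of the standard deviation and the Gini mean difference. arXiv:2601.12414, 2026.

\bibitem{Pollard} D. Pollard. Asymptotics via empirical processes. {\it Statist. Sci.} 4 (1989), 341--354.

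\bibitem{Qi} F. Qi. Bounds for the ratio of two gamma functions. {\it J. Inequal. Appl.} (2010), Article ID 493058.

\bibitem{Segers} J. Segers. On the asymptotic distribution of the mean absolute deviation about the mean. arXiv:1406.4151, 2014.

\bibitem{vdV} A. W. van der Vaart. {\it Asymptotic Statistics.} Cambridge University Press, 1998.

\bibitem{Wendel} J. G. Wendel. Note on the gamma function. {\it Amer. Math. Monthly} 55 (1948), 563--564.

\end{thebibliography}

\end{document}
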